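# Iteration counts for self-concordant empirical likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical likelihood for a mean is commonly computed by Newton's method with backtracking from zero, after extending $-\log$ below $1/n$ by a quadratic or by a self-concordant quartic. This paper finds the number of steps, up to logarithmic factors, for a family of bounded bivariate distributions chosen in terms of the line search parameters. The hypothesized mean is false but lies well inside the convex hull. With probability tending to one, both extensions take order $\sqrt n$ steps on IID samples from one fixed distribution in the family. For a distribution that varies with $n$, the quadratic takes $O(\log^2 n)$ steps while the quartic takes at least order $n^{1/12}$. A self-concordant extension with quadratic growth attains the $O(\log^2 n)$ bound on that example.

## 1 Introduction

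This paper shows that Newton's method for empirical likelihood can be slow on well behaved IID data. It also shows that the quartic modification which makes the objective self-concordant can make the method much slower.

The empirical likelihood for a mean is found by minimizing a sum of $n$ negative logarithms over a Lagrange multiplier. To avoid constraints, one extends $-\log$ to the left of a threshold $\epsilon=1/n$. Owen (2001) uses a quadratic. Owen (2012), prompted by difficulties reported by Yang and Small (2013), uses a quartic and proves that it is self-concordant. Newton's method with backtracking then reaches a fixed accuracy in $O(1+\Delta)$ steps, where $\Delta$ is minus the log empirical likelihood ratio (Boyd and Vandenberghe, 2004, Section 9.6). At a fixed false hypothesis, $\Delta$ can be of order $n$. The example in Owen (2012) has $\Delta\approx340$ and takes nine steps. One might therefore hope for a far better bound, at least for bounded data with the hypothesized mean well inside their convex hull.

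We construct distributions on the unit disk that limit any such improvement. They have a shape parameter $a$, and a small constant that depends on the line search parameters and the extensions being compared. Suppose that the extension grows like a power $k\ge2$, and that $a$ and $\epsilon$ lie in the range (6) below. With probability tending to one, the number of steps from a start at zero is between constant multiples of
$$N=\epsilon^{-1/2}a^{1+1/k}\qquad\text{and}\qquad (N+\log n)\log(2/a).$$

There are three consequences.

- For one fixed distribution, the usual algorithms take order $\sqrt n$ steps, although the solution is well conditioned.
- For a distribution depending on $n$, changing the quadratic to the quartic raises the count from $O(\log^2n)$ to at least order $n^{1/12}$. The cause is the growth of the quartic. We give a self-concordant extension that avoids this loss.
- With smaller thresholds, which Owen's self-concordance theorem also allows, the count is of order $\Delta^{1-\delta}$ for any fixed $0<\delta\le1/2$.

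The closest earlier work is in linear programming. Powell (1993) showed that Karmarkar's algorithm can need a number of iterations proportional to the number of constraints, on a discretized semi-infinite program in two variables. Vanderbei (1995) showed that affine scaling can converge to a nonoptimal boundary point of a semi-infinite program. We take from them the idea of trapping iterates against a curved boundary made of many linear constraints. Their iterates stay feasible. Ours may cross the boundary, and the depth of the crossing determines the count.

Jarre and Toint (2016) give strictly convex functions on which Newton's method with a line search fails to converge to the minimizer. In the other direction, Chen et al. (2002) prove convergence of a step reducing Newton method for empirical likelihood. Dvurechensky and Nesterov (2024) improve the self-concordance bound to $\Delta^{1/2}$, up to a logarithmic factor, using a different, path-following algorithm. We know of no earlier lower bound for the extended logarithm.

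Section 2 defines the extensions and the algorithm. Section 3 gives the example, and Section 4 studies one Newton step. Section 5 proves the lower and upper bounds. Section 6 compares the extensions, and Section 7 has conclusions.

## 2 Empirical likelihood optimization

We take the hypothesized mean to be $0$. The empirical likelihood ratio $\mathcal R$ is the maximum of $\prod_i nw_i$ over probability vectors $w$ with $\sum_iw_iX_i=0$. When $0$ is interior to the convex hull of the data,
$$\log\mathcal R=\min_\lambda\ -\sum_{i=1}^n\log(1+\lambda^{\mathsf T}X_i),\qquad w_i=\frac1{n(1+\lambda^{\mathsf T}X_i)},$$
and $1+\lambda^{\mathsf T}X_i>1/n$ at the minimizer (Owen, 2001). A convex modification of $-\log$ below any $\epsilon\le1/n$ therefore leaves the solution unchanged.

### 2.1 Extensions of the logarithm

Call $\ell\in C^2(\mathbb R)$ an *extension of order* $k\ge2$ if $\ell(z)=-\log z$ for $z\ge1$, $\ell''$ is nonincreasing, and $\ell''(z)/(1+|z|)^{k-2}$ lies between positive constants for $z\le1$. The objective is
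$$f(\lambda)=\sum_{i=1}^nL(1+\lambda^{\mathsf T}X_i),\qquad L(s)=\ell(s/\epsilon)-\log\epsilon. \tag{1}$$
The functions $-L'$ and $L''$ are positive and nonincreasing. With $s^-=\max(-s,0)$, and up to constant factors,
$$|L^{(i)}(s)|\asymp(|s|+\epsilon)^{-i}(1+s^-/\epsilon)^k,\qquad i=1,2. \tag{2}$$

The quadratic extension has $\ell''=1$ on $z\le1$, so it has order 2. The quartic has $\ell''=(2+u^2)/3$ there, with $u=3z-4$, so it has order 4. Its self-concordance, $|\ell'''|\le2(\ell'')^{3/2}$, is the arithmetic-geometric mean inequality for $1,1,u^2$.

Self-concordance does not require quartic growth. Define
$$\ell_\circ(z)=\begin{cases}-\log z,&z\ge1,\\ 2-(2+\pi/2)z+2z\arctan z,&0\le z\le1,\\ 2-(2+\pi/2)z+2z^2,&z\le0.\end{cases} \tag{3}$$
The values and first derivatives match at $0$ and $1$. Also $\ell_\circ''=g^{-2}$, where $g$ equals $z$, $(1+z^2)/2$ and $1/2$ on the three pieces. This $g$ is continuously differentiable with $0\le g'\le1$, so $|\ell_\circ'''|=2g'g^{-3}\le2(\ell_\circ'')^{3/2}$. Thus $\ell_\circ$ is a self-concordant extension of order 2.

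### 2.2 Backtracking

Fix $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. Scaling the objective does not change the iterates, so we work with $F=f/n$. At a point $\lambda$ let
$$H=\nabla^2F,\qquad v=-H^{-1}\nabla F,\qquad \nu^2=v^{\mathsf T}Hv.$$
The next iterate is $\lambda+tv$, where $t$ is the largest of $1,\beta,\beta^2,\dots$ for which the decrease $D=F(\lambda)-F(\lambda+tv)$ is at least $\alpha t\nu^2$. We start at $\lambda_0=0$ and put
$$J=\min\{j: f(\lambda_j)\le\min f+1\}.$$
For a self-concordant $f$, the Newton decrement stopping rule in Owen (2012) certifies an error below one, so it cannot stop before step $J$.

We will use the following bound when $F$ has bounded sublevel sets and $v\ne0$. Let $K\ge1$, and suppose that $v^{\mathsf T}\nabla^2F(\lambda+sv)v\le K\nu^2$ for all $s\in[0,t_0]$ with $F(\lambda+sv)\le F(\lambda)$. Then
$$t\ge\beta\min(t_0,1/K). \tag{4}$$
Indeed, the acceptance condition holds on an interval $[0,\bar t\,]$ with equality at $\bar t>0$, and $t\ge\min(1,\beta\bar t)$. If $\bar t\le t_0$, then Taylor's theorem gives $(1-\alpha)\bar t\le K\bar t^{\,2}/2$, so $\bar t\ge1/K$.

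## 3 An elliptical example

Let $c$ be a small constant, $0<a\le1$ and $p=c^8a$. With $\Theta$ uniform on $[0,2\pi)$, the data are IID copies of
$$X=\begin{cases}(a\cos\Theta,\sin\Theta)&\text{with probability }p,\\ (\pm1,0)&\text{with probabilities }(1-p)(1\pm c)/4,\\ (0,c)&\text{with probability }(1-p)/2.\end{cases} \tag{5}$$
Both $a$ and $\epsilon$ may depend on $n$, subject to
$$\epsilon\le1/n,\qquad \epsilon^{1/3}\le a\le1,\qquad na\sqrt\epsilon\ge n^\delta \tag{6}$$
for some fixed $\delta>0$. In particular $\epsilon\ge n^{-2}$ and $\epsilon=o(a^2)$. Put
$$N=\epsilon^{-1/2}a^{1+1/k}\ge1,\qquad \sigma_*=a^2/N^2=\epsilon a^{-2/k}. \tag{7}$$

The heuristic behind (7) is as follows. Write $\lambda=(x,y)$. The points on the ellipse confine $\lambda$ approximately to $a^2x^2+y^2<1$. The atom at $(0,c)$ drives $\lambda$ to the top of that region before $x$ has changed much. The other two atoms then pull $x$ towards $c$, along a curved boundary. A tangential step of length $\sqrt\sigma/a$ crosses the boundary to depth $\sigma$, at a cost of about $a\sqrt\sigma(\sigma/\epsilon)^k$. Cost and gain balance at depth $\sigma_*$, where the step has length $1/N$.

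From now on, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\ell,\alpha,\beta$, unless we say otherwise. We take $c$ small enough in terms of these, and then $n$ large enough in terms of $c$ and $\delta$ as well. All $o(1)$ terms are uniform in $\lambda$.

### 3.1 Derivatives

Write $F=A+W$, where $A$ comes from the three atoms and $W$ from the points on the ellipse. Define
$$r^2=a^2x^2+y^2,\qquad S=1-r^2,\qquad \sigma=|S|+\epsilon,\qquad \omega=p\sqrt\sigma\,(1+S^-/\epsilon)^k.$$
Call $\lambda$ *inside* if $S\ge0$ and *outside* otherwise. With $\bar\omega(\rho)=p\sqrt\rho\,(\rho/\epsilon)^k$, we have $\omega\le\bar\omega(\sigma)$, with equality outside.

Let $\eta=n^{-\delta/4}$, and divide the circle into $\lceil2\pi/(\eta\sqrt\epsilon)\rceil$ equal arcs. Let $\mathcal E$ be the event that

- the number of sampled angles in each arc is within a factor $1\pm\eta$ of its expectation, and
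- the frequencies $q_+,q_-,q_0$ of the atoms are within $c^8$ of their probabilities.

Each arc has expected count $\gtrsim c^8n^\delta\eta$, and there are polynomially many arcs. Chernoff's bound gives $\Pr(\mathcal E)\to1$. All that follows is deterministic on $\mathcal E$.

On $\mathcal E$ the convex hull of the data contains the disk of radius $1/2$ about $0$. Also, comparing a function $\varphi$ with its average on each arc shows that the sampled angles $\theta_i$ satisfy
$$\Bigl|\frac1n\sum_i\varphi(\theta_i)-p\,\mathbb E\varphi(\Theta)\Bigr|\lesssim\eta p\bigl(\mathbb E|\varphi(\Theta)|+\sqrt\epsilon\,\mathrm{TV}(\varphi)\bigr), \tag{8}$$
where TV is total variation.

Regard $W$ as a function of $(ax,y)$. Let subscripts 1 and 2 denote derivatives in the unit directions $(ax,y)/r$ and $(y,-ax)/r$. At $r=0$ use any orthonormal pair.

**Lemma 1.** *For $r\le2$,*
$$W_{11}\asymp\omega/\sigma^2,\qquad W_{22}\asymp\omega/\sigma,\qquad W_{12}=o(1)\,\omega\sigma^{-3/2},\qquad W_2=o(1)\,\omega\sigma^{-1/2},$$
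*and $W_1=(br+o(1))\,\omega/\sigma$ with $b\asymp1$.*

*Proof.* Measure $\theta\in[-\pi,\pi]$ from the negative of the first direction. The argument of $L$ is then
$$s(\theta)=1-r\cos\theta=S/(1+r)+r(1-\cos\theta).$$
Put $\Lambda=(1+S^-/\epsilon)^k$. By (2) and monotonicity,
$$|L^{(i)}(s(\theta))|\lesssim\Lambda(\sigma+\theta^2)^{-i}.$$
To see this inside, use $s+\epsilon\gtrsim\sigma+\theta^2$. Outside, use $s(\theta)\ge s(0)$ when $\theta^2$ is below a large multiple of $\sigma$, and $s\gtrsim\theta^2$ otherwise. Equation (2) also gives $L''(s(\theta))\gtrsim\Lambda\sigma^{-2}$ when $|\theta|$ is below a small multiple of $\sqrt\sigma$. Hence
$$\mathbb E(L''\cos^2\theta)\asymp\Lambda\sigma^{-3/2},\qquad \mathbb E(L''\sin^2\theta)\asymp\Lambda\sigma^{-1/2}.$$
The integrands for $W_{12}$ and $W_2$ are odd. For $W_1$, integration by parts gives $-\mathbb E(L'\cos\theta)=r\,\mathbb E(L''\sin^2\theta)$. This proves the claims for the expectations.

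Each of the five integrands $\varphi$ is $\pm L^{(i)}(s(\theta))$ times $j$ sines and $i-j$ cosines. The upper bound above gives
$$\mathbb E|\varphi|\lesssim\Lambda\sigma^{(j+1)/2-i}\log n,\qquad \mathrm{TV}(\varphi)\lesssim\Lambda\sigma^{j/2-i}.$$
For the second bound, note that $|L^{(i)}(s(\theta))|$ is nonincreasing in $|\theta|$. If $j=0$, the variation is at most a multiple of its maximum. If $j\ge1$, integration by parts bounds the variation by a multiple of $\int|\theta|^{j-1}|L^{(i)}|\,d\theta$. By (8), the sampling error is $O(\eta\log n)\,\omega\sigma^{j/2-i}$, as required. □

### 3.2 The first step

On the set $Q=\{|x|\le1/2,\ r\le2\}$,
$$A=A_0(x)-q_0\log(1+cy),\qquad A_0(x)=-q_+\log(1+x)-q_-\log(1-x).$$
There $A_{xx}\asymp1$, $A_{yy}\asymp c^2$, $A_{xy}=0$ and $-A_y\asymp c$. The minimizer of $A_0$ is $\hat x=(q_+-q_-)/(q_++q_-)=c+O(c^8)$.

**Lemma 2.** *The first iterate has $|x_1|\lesssim c^2$ and $-F(\lambda_1)\gtrsim c$. On $\mathcal L=\{F\le F(\lambda_1)\}$,*
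$$|x|\lesssim\sqrt c,\qquad y\ge y_0,\qquad r\le1+o(1),\qquad \omega\lesssim1,\qquad |F|\lesssim1,$$
*where $y_0\in(0,1/2]$ does not depend on $c$.*

*Proof.* Integrate $W_1$ along rays from $W(0)=0$. This gives $|W|\lesssim p$ inside and $W\ge\omega/C-Cp$ outside, for a constant $C$. Hence on $Q$, after enlarging $C$,
$$F\ge x^2/C+\omega/C-Cc^2-q_0cy. \tag{9}$$
At points of $Q$ with $F\le0$ we get $x^2\lesssim c$, $\omega\lesssim1$ and $|F|\lesssim1$. Since $\epsilon^k/p\to0$, the bound on $\omega$ forces $r\le1+o(1)$. The convex set $\{F\le0\}$ contains the origin and misses the boundary of $Q$, so it lies in $Q$.

At the origin,
$$\nabla F=-(q_+-q_-,\ q_0c)+O(p),\qquad H=\operatorname{diag}(q_++q_-,\ q_0c^2)+O(p).$$
Thus $v_x=c(1+O(c))$, $v_y=c^{-1}(1+O(c))$ and $\nu^2\asymp1$. For $s\le c/4$, the point $sv$ has $r\le1/2$, and there $v^{\mathsf T}\nabla^2F\,v\lesssim\nu^2$. By (4), $t\gtrsim c$, and so $-F(\lambda_1)\gtrsim c$. Also $t\lesssim c$ because $y_1\le2$, and so $|x_1|\lesssim c^2$. Finally, (9) gives $y\gtrsim1$ on $\mathcal L$. □

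## 4 Newton steps near the ellipse

### 4.1 The Newton equations

Choose a constant $C_0\ge1$ so that $B=\{|x|\le C_0\sqrt c,\ y\ge y_0,\ r\le2\}$ contains $\mathcal L$. At $\lambda\in B$ we use the basis
$$T=(1,-a^2x/y),\qquad e=(0,1),$$
in which $T$ is tangent to the level curve of $S$. For $u=\tau T+me$ we have $u_x=\tau$, $u_y=m-a^2x\tau/y$, and
$$S(\lambda+u)=S-2ym-a^2\tau^2-u_y^2. \tag{10}$$
Put $\|u\|_\rho^2=m^2/\rho^2+a^2\tau^2/\rho$, and $\|u\|=\|u\|_\sigma$.

In the frame of Lemma 1, $T$ has coordinates $(0,ar/y)$ and $e$ has coordinates $(y/r,-ax/r)$. The entries of $H$ in the basis $T,e$ therefore satisfy
$$\begin{gathered}h_T\asymp1+a^2\omega/\sigma,\qquad h_e\asymp c^2+\omega/\sigma^2,\\ |h_\times|\lesssim(|x|+c)(c^2a^2+a\omega\sigma^{-3/2})\lesssim(|x|+c)\sqrt{h_Th_e}.\end{gathered} \tag{11}$$
In particular $u^{\mathsf T}Hu\asymp h_T\tau^2+h_em^2\gtrsim\omega\|u\|^2$. The components of $-\nabla F$ along $T$ and $e$ are
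$$g_T=\zeta+o(1)\,a\omega/\sqrt\sigma,\qquad g_e=-A_y-W_y, \tag{12}$$
where $W_y\asymp\omega/\sigma$ and $\zeta=-A_x+A_ya^2x/y$. The term $-A_x$ has the sign and order of $\hat x-x$.

Now let $\lambda\in\mathcal L$, and let $\tau,m$ be the coordinates of the Newton direction $v$. They solve
$$h_T\tau+h_\times m=g_T,\qquad h_\times\tau+h_em=g_e.$$
By (11),
$$\nu^2\asymp h_T\tau^2+h_em^2\asymp g_T^2/h_T+g_e^2/h_e. \tag{13}$$
Since $\omega\lesssim1$, this gives $\nu\lesssim1$ and $|\tau|\lesssim1$. In the second Newton equation, the contribution of $A$ to $h_\times\tau$ is $O(c^2)$, and we absorb it into $-A_y$. The equation becomes
$$h_em=b_1-b_2+b_3,\qquad b_1\asymp c,\quad b_2\asymp\omega/\sigma,\quad |b_3|\lesssim\sqrt c\,a\omega\sigma^{-3/2}|\tau|. \tag{14}$$

Call a point of $B$ *near* if $\omega/\sigma\ge C_1c$, where the constant $C_1$ is chosen so that this implies $W_y\ge2|A_y|$. Every outside point is near, because there $\omega/\sigma\ge p/\sqrt\epsilon\to\infty$.

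Call a point *far* if $S\ge c^4a^2$. At far points of $\mathcal L$ we have $b_2\lesssim c^6$ and $|b_3|\lesssim c^4$, so
$$m\asymp c/h_e. \tag{15}$$

### 4.2 Step sizes

**Lemma 3.** *Let $\lambda\in\mathcal L$ with $v\neq0$.*

(a) $t\gtrsim\min(1,1/\|v\|)$.

(b) *If $\sigma\le\rho\le1$, then* $t\gtrsim\min\bigl(1,\ 1/\|v\|_\rho,\ \nu^2/(\bar\omega(\rho)\|v\|_\rho^2)\bigr)$.

(c) *If $\lambda$ is near, then* $D\gtrsim\omega$.

*Proof.* Take $\rho=\sigma$ for part (a). Let tildes denote quantities at a point $\lambda+sv\in\mathcal L$, where $s\|v\|_\rho$ is below a small constant. We have $a^2v_x^2+v_y^2\lesssim\rho\|v\|_\rho^2$, so (10) gives $|\tilde S-S|\le\rho/2$. The coordinates of $v$ at the new point satisfy
$$\tilde\tau=\tau,\qquad \tilde y\tilde m=ym+s(a^2v_x^2+v_y^2).$$
Hence $|\tilde m|\lesssim\rho\|v\|_\rho$. The Hessians of $A$ at any two points of $B$ are comparable, so
$$v^{\mathsf T}\tilde Hv\lesssim\nu^2+\tilde\omega\,(\rho^2/\tilde\sigma^2+\rho/\tilde\sigma)\,\|v\|_\rho^2.$$

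If $\rho=\sigma$, then $\tilde\sigma\asymp\sigma$. Also $\tilde\omega\asymp\omega$, because $|d\log\omega/dS|\lesssim1/\sigma$. The right side is then $\lesssim\nu^2$, and (4) gives (a).

In general $\tilde\sigma\le2\rho$ and $\tilde\omega\le\bar\omega(\tilde\sigma)$. Since $\bar\omega(s)/s^2$ is increasing, the right side is $\lesssim\nu^2+\bar\omega(\rho)\|v\|_\rho^2$. Now (4) gives (b).

At a near point, $|g_e|\asymp\omega/\sigma$ and $h_e\asymp\omega/\sigma^2$, so $\nu^2\gtrsim\omega$. Part (a) and $\|v\|\lesssim\nu/\sqrt\omega$ give $D\gtrsim\min(\nu^2,\nu\sqrt\omega)\gtrsim\omega$. □

The next lemma shows that the iterates are drawn to the ellipse. Primes denote the next iterate.

**Lemma 4.** *Let $\lambda\in\mathcal L$.*

(a) $S'\lesssim\sigma$ *and* $a|x'-x|\lesssim\sqrt\sigma+\sqrt{\sigma'}$.

(b) *If $\lambda$ is far, or if it is inside with $|x|\le c/2$, then* $S-S'\gtrsim\sigma+t|m|$.

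*Proof.* Since $h_e\gtrsim\omega/\sigma^2$, equation (14) gives
$$m/\sigma\ge-C\bigl(1+\sqrt c\,a|\tau|/\sqrt\sigma\bigr). \tag{16}$$
Insert this into (10), with $u=tv$ and $t\le1$. We obtain $S-S'\ge a^2(x'-x)^2/2-O(\sigma)$, which proves (a).

For (b), we first show that $\|v\|\ge c^{-1/2}$. At a far point, (15) gives
$$m/\sigma\asymp c/(c^2\sigma+p/\sqrt\sigma)\gtrsim1/c.$$
Now let $\lambda$ be inside with $|x|\le c/2$. Then $\omega=p\sqrt\sigma$ and $g_T\asymp c$. Suppose that $\|v\|<c^{-1/2}$, so that $|m|<c^{-1/2}\sigma$ and $a|\tau|<c^{-1/2}\sqrt\sigma$. Equation (14) yields
$$c\lesssim c^{3/2}+c^{-1/2}p/\sqrt\sigma.$$
Thus $\sqrt\sigma\lesssim c^{13/2}a$ and $|\tau|\lesssim c^6$. The first Newton equation then yields
$$c\lesssim|\tau|+a^2p|\tau|/\sqrt\sigma+|h_\times m|\lesssim c^6+c^{-1/2}p+c^{5/2},$$
which is false for small $c$.

Put $u=tv$ and $M=tm/\sigma$. Lemma 3(a) gives $\|u\|\gtrsim1$, and (16) gives $M\ge-O(\sqrt c)\|u\|$. By (10),
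$$(S-S')/\sigma\ge2yM+(\|u\|^2-M^2),$$
and the term in parentheses is nonnegative. If $M\ge\|u\|/2$, the right side is at least $y_0\|u\|$. Otherwise $|M|\le\|u\|/2$, and the right side is at least $\frac34\|u\|^2-O(\sqrt c)\|u\|\gtrsim\|u\|$. In both cases $S-S'\gtrsim\sigma\|u\|\gtrsim\sigma+t|m|$. □

Under the conditions of (b), if the next iterate is inside, then $\sigma'$ is smaller than $\sigma$ by a fixed factor.

## 5 Iteration counts

### 5.1 Lower bound

**Theorem 1.** *Let $\ell$ be an extension of order $k\ge2$, and let $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. There is $c_0>0$ such that the following holds for each fixed $c\in(0,c_0]$. If the data are IID from (5), and (6) holds, then with probability tending to one*
$$J\ge\kappa\,\epsilon^{-1/2}a^{1+1/k},$$
*where $\kappa>0$ depends only on $\ell,\alpha,\beta,c$.*

*Proof.* Lemma 2 gives $J\ge1$. We may therefore assume that $N$ exceeds any given constant depending on $\ell,\alpha,\beta,c$. By (7), outside points satisfy
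$$\omega=c^8(\sqrt\sigma/a)(\sigma/\sigma_*)^k. \tag{17}$$
At $\sigma=c^4a^2$ this equals $c^{10}(c^4N^2)^k$. Since $\omega\lesssim1$ on $\mathcal L$, every outside point of $\mathcal L$ has $\sigma\le c^4a^2$ once $N$ is large.

*The distance to be covered.* Let $\hat\lambda=(\hat x,\sqrt{1-a^2\hat x^2})$, where $S=0$. Compare it with any $\lambda\in\mathcal L$ having $|x|\le c/2$. The term $A_0$ is larger at $\lambda$ by $\gtrsim c^2$. The other terms of $F$ are smaller there by at most $O(c^3)$, because $y\le1+o(1)$, $W(\lambda)\ge-O(p)$ and $W(\hat\lambda)=O(p)$. Thus $f(\lambda)-\min f\gtrsim nc^2$.

It follows that $J\ge j_*$, where $j_*$ is the first index with $|x_j|>c/2$. We may assume that $j_*$ is finite. We bound the distance travelled by $x$ before then.

*The approach.* Let $j_1$ be the first index $j\ge1$ at which $\lambda_j$ is not far, or $j_*$ if that is smaller. Consider a step from $\lambda_j$ with $1\le j<j_1$. The first Newton equation, (11) and (13) give $|\tau|\lesssim c+c\nu\lesssim c$. We have $S-S'\le2\sigma$, so Lemma 4(b) and (15) give $t\lesssim\sigma h_e/c$. Hence
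$$|x'-x|\lesssim\sigma h_e\asymp c^2\sigma+p/\sqrt\sigma.$$
The values of $\sigma$ at these iterates decrease geometrically and lie between $c^4a^2$ and $2$. Summing, and using $|x_1|\lesssim c^2$, we find $|x_{j_1}|\lesssim c^2$. In particular $j_1<j_*$.

*Motion along the ellipse.* By Lemma 4(a), the remaining distance is
$$\lesssim\sum_{j=j_1}^{j_*}\sqrt{\sigma_j}/a.$$
Along a run of consecutive inside iterates the terms decrease geometrically, so the run contributes at most a multiple of its first term. That term is $O(c^2)$ if the run starts at $j_1$. Otherwise, by Lemma 4(a), it is at most a multiple of the term for the preceding outside iterate. If $\lambda_{j_*}$ is outside, its own term is at most $c^2$. Therefore
$$c/2<|x_{j_*}|\lesssim c^2+\sum_{1\le j<j_*,\ S_j<0}\sqrt{\sigma_j}/a.$$

If $(\sigma_j/\sigma_*)^k\ge c^{-10}$, then (17) and Lemma 3(c) give $\sqrt{\sigma_j}/a\le c^2\omega_j\lesssim c^2D_j$. These terms sum to $O(c^2)$, because the total decrease in $F$ is $O(1)$. Every other term is at most $c^{-5/k}/N\le c^{-5/2}/N$. Hence $c\lesssim c^2+c^{-5/2}j_*/N$, and for small $c$ we conclude that $j_*\gtrsim c^{7/2}N$. □

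### 5.2 Upper bound

To compare two extensions on the same data we also need an upper bound. Self-concordance would give only $O(n)$.

**Theorem 2.** *Under the conditions of Theorem 1, with probability tending to one,*
$$J\le C\bigl(\epsilon^{-1/2}a^{1+1/k}+\log n\bigr)\log(2/a),$$
*and the optimal weights satisfy $1/2\le nw_i\le C/a^2$. Here $C$ depends only on $\ell,\alpha,\beta,c$.*

*Proof.* In this proof constants may depend on $c$, so $p\asymp a$. By Lemma 4(b), a run of consecutive far iterates has length $O(\log(2/a))$. It is enough to show that $O(N+\log n)$ of the iterates before step $J$ are not far.

*Points that are neither near nor far.* Such points have $S\asymp\sigma\asymp a^2$, and so $h_T\asymp1$ and $h_e\asymp a^{-2}$. The minimizer $\lambda^*$ is one of them, since $g_e\ne0$ at near points and $m\ne0$ at far points. At $\lambda^*$ every $1+\lambda^{\mathsf T}X_i$ lies between a multiple of $a^2$ and $2$, which proves the claim about the weights.

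Let $\lambda\in\mathcal L$ be another such point. Equation (14) gives $|m|\lesssim a^2$, so $\|v\|\lesssim1$ and $D\gtrsim\nu^2$.

On the segment from $\lambda$ to $\lambda^*$ we have $S\gtrsim a^2$ by concavity. We also have $S\le1-y^2\lesssim a^2$, since the last inequality holds at both ends. By (11), $u^{\mathsf T}Hu\asymp u_x^2+u_y^2/a^2$ along the whole segment. Taylor's theorem then gives $F(\lambda)-F(\lambda^*)\lesssim\nu^2$. Each step from such a point thus reduces the error by a fixed factor, and there are $O(\log n)$ of them before step $J$.

*The decrease at near points.* Let $\psi(h)=\min(h^2,\ h^{1+1/(2k)}/N)$. We claim that at near points of $\mathcal L$,
$$D\gtrsim\omega+\psi(|\zeta|). \tag{18}$$
In view of Lemma 3(c) we may assume $\zeta\ne0$. Let $\rho$ be the largest positive number satisfying
$$\bar\omega(\rho)\le\zeta^2\qquad\text{and}\qquad\bar\omega(\rho)\le|\zeta|\sqrt\rho/a, \tag{19}$$
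and write $\bar\omega=\bar\omega(\rho)$. Then $\rho\le1$. Equality in the second condition occurs at $\rho\asymp\sigma_*|\zeta|^{1/k}$, so $\bar\omega\asymp\psi(|\zeta|)$. If $\bar\omega\le\omega$, then (18) follows from Lemma 3(c).

Suppose that $\omega<\bar\omega$. Then $\rho>\epsilon$, and $\rho>\sigma$ if $\lambda$ is outside. Whether $\lambda$ is inside or outside, it follows that
$$\omega/\sigma\le\bar\omega/\rho,\qquad \omega/\sqrt\sigma\le\bar\omega/\sqrt\rho\le|\zeta|/a.$$
Thus $|g_T|\asymp|\zeta|$ and $h_T\lesssim1+a^2\bar\omega/\rho$. By (13) and (19),
$$\nu^2\gtrsim\zeta^2/h_T\gtrsim\bar\omega,\qquad \nu^2\gtrsim|\zeta\tau|\ge\bar\omega\,a|\tau|/\sqrt\rho.$$
So $\nu^2\gtrsim\bar\omega R$, where $R=1+a|\tau|/\sqrt\rho$.

At a near point, (14) gives $|m|\lesssim\sigma+\sqrt\sigma\,a|\tau|$. If $\sigma\ge\rho$, then $\|v\|\lesssim R$ and we apply Lemma 3(a). If $\sigma<\rho$, then $\|v\|_\rho\lesssim R$ and we apply Lemma 3(b). In both cases $t\gtrsim1/R$, so $D\gtrsim\bar\omega$. This proves (18).

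*The number of near points.* Let $E=|F(\lambda)-F(\hat\lambda)|$, with $\hat\lambda$ as in Section 5.1. Join a near point $\lambda$ vertically to the curve $S=0$, and then follow that curve to $\hat\lambda$. The path lies in $B$.

The vertical part consists of near points, where $|F_y|\lesssim\omega/\sigma$. It changes $F$ by $O(\omega)$. Along the curve, the derivative of $F$ with respect to $x$ is $-g_T=O(|x-\hat x|+a^2)$. Since $|x-\hat x|\lesssim|\zeta|+a^2$ at $\lambda$, we obtain
$$E\lesssim\omega+\zeta^2+a^4.$$
Now $\psi(\sqrt\omega)\le\omega$ and $\psi(a^2)\le a\sqrt\epsilon\lesssim\omega$. Hence (18) implies
$$D\gtrsim a\sqrt\epsilon+\psi(\sqrt E).$$

The values $F(\lambda_j)$ decrease with $j$, and $E\lesssim1$. So there are $O(1)$ near iterates with $E\le a\sqrt\epsilon$. The number with $h\le E\le2h$ is
$$\lesssim1+h/\psi(\sqrt h)\lesssim1+Nh^{1/2-1/(4k)}.$$
Summing over dyadic $h$ between $a\sqrt\epsilon$ and a constant gives $O(\log n+N)$. □

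## 6 Quadratic and quartic extensions

Theorems 1 and 2 hold for all sufficiently small $c$. One value of $c$ therefore serves for the quadratic, the quartic and $\ell_\circ$ together. Substituting into (7) gives the following.

**Corollary 1.** *Fix $\alpha\in(0,1/2)$, $\beta\in(0,1)$ and a sufficiently small $c>0$, and let the data be IID from (5). With probability tending to one, and with constants independent of $n$, the number of steps $J$ is as follows.*

| Shape $a$ | Threshold $\epsilon$ | Quadratic, or $\ell_\circ$ | Quartic |
|---|---|---|---|
| $1$ | $1/n$ | $J\asymp n^{1/2}$ | $J\asymp n^{1/2}$ |
| $n^{-1/3}$ | $1/n$ | $J\lesssim\log^2n$ | $n^{1/12}\lesssim J\lesssim n^{1/12}\log n$ |
| $1$ | $n^{-2+2\delta}$, for fixed $0<\delta\le1/2$ | $J\asymp n^{1-\delta}$ | $J\asymp n^{1-\delta}$ |

In every row, $\Delta=-\log\mathcal R\asymp n$ by Lemma 2.

In the first row the distribution does not depend on $n$. The data lie in the unit disk, their convex hull contains the disk of radius $1/2$ about the hypothesized mean, and all optimal weights are within constant factors of $1/n$. The Hessian at the solution has a bounded condition number. Thus assumptions of these kinds cannot yield a bound better than $\sqrt n$. By Theorem 1, the same obstacle arises for every extension of order $k\ge2$.

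In the second row the three methods see the same data and have the same solution. The quartic takes polynomially many steps while the quadratic takes polylogarithmically many. The extension $\ell_\circ$ has the quadratic's bound here and retains the guarantees that follow from self-concordance, including the Newton decrement stopping rule.

The third row shows that the exponent in the $O(1+\Delta)$ bound cannot be lowered uniformly over the self-concordant quartic extensions with $\epsilon\le1/n$. It also shows that the threshold matters. On the same sample, lowering $\epsilon$ from $1/n$ towards $1/n^2$ nearly squares the number of steps, although the extension is inactive at the solution.

## 7 Conclusions

Self-concordance guarantees that Newton's method for empirical likelihood converges, but at a false hypothesis the method can take order $\sqrt n$ steps on IID data from a fixed bounded distribution. On our examples the count is governed by the threshold and by the growth rate of the extension. A quartic restricts how far a step can cross the boundary, and this can make it much slower than a quadratic. The extension (3) is self-concordant without that growth.

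These results are asymptotic. The constant $c$ was chosen for ease of proof, so they do not predict iteration counts at practical sample sizes. The upper bound applies only to the family (5), and we have not shown that $\ell_\circ$ is at least as fast as the quartic on all data. It also remains open whether bounded data with a well conditioned solution can force substantially more than $\sqrt n$ steps at the threshold $1/n$.
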